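# On the convergence order of Newton's method for semilinear boundary value problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton's method is considered for the Dirichlet problem $-\Delta u=g(u)+f$ in a smooth bounded domain of $\mathbb R^d$. Here $g$ is locally Lipschitz and $g'$ is $p$-Hölder continuous, $0\le p\le1$; for $p=0$ neither continuity of $g'$ nor semismoothness is assumed. If $f$ and the boundary values vanish, we prove that the local convergence order at every nonzero simple classical solution is at least $\min\{2,\,p+3/2,\,1+p+2/k\}$, where $k\ge2$ bounds the orders of the critical points of the solution. This exceeds the classical order $1+p$ whenever $p<1$. If $d\ge2$ and the critical points are nondegenerate, the order is at least $2$, even for $p=0$. For $d\ge2$ examples show that these bounds are optimal; the one for the term $2/k$ has nonzero boundary values, which the theorem also covers. For two-point problems with positive $g$ we give a Mysovskii-type theorem of order $3/2$ that needs no continuity of $g'$.

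*Keywords:* Newton's method; Hölder continuous derivative; Convergence order; Semilinear elliptic equation; Semilocal convergence

## 1. Introduction

This paper is concerned with the convergence order of Newton's method

$$u_{n+1}=u_n-F'(u_n)^{-1}F(u_n) \tag{1}$$

when the equation $F(u)=0$ is the boundary value problem

$$-\Delta u=g(u)+f\ \text{ in }\Omega,\qquad u=\varphi\ \text{ on }\partial\Omega. \tag{2}$$

Here $\Omega\subset\mathbb R^d$, $d\ge1$, is a bounded connected open set with $C^\infty$ boundary, and $g:\mathbb R\to\mathbb R$ is locally Lipschitz. By $g'$ we mean any locally bounded Borel function that agrees almost everywhere with the derivative of $g$. Thus (1) reads

$$-\Delta u_{n+1}=g(u_n)+g'(u_n)(u_{n+1}-u_n)+f,\qquad u_{n+1}|_{\partial\Omega}=\varphi. \tag{3}$$

When $g'$ is not Lipschitz, the theorems of Kantorovich and Mysovskii (see [1]) are usually replaced by theorems based on the hypothesis

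$$\|F'(u)-F'(v)\|\le K\|u-v\|^p,\qquad 0<p<1 \tag{4}$$

(see [2–5]). They give the order $1+p$. Huang [5] proved a Mysovskii-type theorem under (4), showed by a scalar example that $1+p$ is attained, and applied his theorem to a discretization of the standard test problem $u''+u^{1+p}=0$. This leaves open whether $1+p$ is the true order for the boundary value problems that motivate (4).

When $g'$ is not continuous, one uses semismoothness instead [6–8]. That theory gives superlinear convergence. It gives orders above one under further conditions, such as regularity of $g$ away from its kinks together with a bound for the measure of the set where the solution is close to a kink [7,8]. It does not cover general Lipschitz functions, for which Newton's method can fail even in one variable [9].

Closest in spirit to the present work is the theorem of D. and G. Wachsmuth [10]. They show that the signum function is differentiable, with values in a dual Sobolev space, at suitable functions whose gradient does not vanish on their zero set, and they deduce superlinear convergence for bang-bang control. That composition with a nonconstant function has a smoothing effect is also familiar from averaging in ordinary differential equations [11]. In our situation $g'$ may be rough at every level, including the critical levels of the solution.

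We shall show that for (2) the order is governed by the critical points of the solution. If $f=\varphi=0$ and $p<1$, the order exceeds $1+p$ at every nonzero simple solution. The case $p=0$ is included, so Newton's method converges locally to such a solution with order greater than one for *every* locally Lipschitz $g$. Section 2 finds the optimal orders in three classes of solutions. Section 3 gives a semilocal theorem and shows that the order for the test problem above is at least $2$ at every nonzero solution.

## 2. Local convergence and its optimal order

Let $O(x,r)$ be the open ball with center $x$ and radius $r$, and put $O_r=O(0,r)$ and $\Omega(x,r)=\Omega\cap O(x,r)$. The letters $C,c$ denote positive constants that may change from line to line. Errors $e\in H^1_0(\Omega)$ are measured by

$$\|e\|=\|e\|_\infty+\sup_{x\in\overline\Omega,\ 0<r\le1}\Big(r^{2-d}\int_{\Omega(x,r)}|\nabla e|^2\Big)^{1/2}.$$

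This norm is dominated by the $C^1$ norm. It dominates the norm of $H^1\cap L^\infty$, and is equivalent to it for $d\le2$.

Let $u^*\in C^2(\overline\Omega)$ solve (2). We call $u^*$ *simple* if $-\Delta z=g'(u^*)z$ has no nonzero solution in $H^1_0(\Omega)$. Put

$$Z=\{x\in\overline\Omega:\nabla u^*(x)=0\},\qquad M(x,r)=\sup_{\Omega(x,r)}|\nabla u^*|.$$

A point $x\in Z$ has *order at most $k$* if there is no $\kappa>k-1$ with $M(x,r)=O(r^\kappa)$ as $r\to0$. For smooth $u^*$ this says that some derivative of order between $2$ and $k$ is nonzero at $x$.

Hölder continuity is needed only near the critical values:

$$|g'(s)-g'(t)|\le K|s-t|^p\quad\text{for all }s,t\text{ in an open set containing }u^*(Z). \tag{5}$$

For $p=0$ this is no restriction on $g$.

**Theorem 1.** *Let $u^*\in C^2(\overline\Omega)$ be a simple solution of (2), and let (5) hold with $0\le p\le1$. Assume one of the following.*

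*(a) $D^2u^*$ has rank at least two at every point of $Z$. Put $\theta^*=2$.*

*(b) $D^2u^*\ne0$ at every point of $Z$. Put $\theta^*=\min\{2,\,p+3/2\}$.*

*(c) $f=0$, $u^*$ is not constant, and either $\varphi=0$ or $Z\cap\partial\Omega=\emptyset$. In this case there always is an integer $k\ge2$ such that all points of $Z$ have order at most $k$. For any such $k$ put*

$$\theta^*=\min\{2,\ p+3/2,\ 1+p+2/k\}.$$

*Then the convergence order is at least $\theta^*$. That is, for every $1<\theta<\theta^*$ there are $C,\varepsilon_0>0$ such that, if $u_0-u^*\in H^1_0(\Omega)$ and $\|u_0-u^*\|\le\varepsilon_0$, the sequence (3) is well defined, converges to $u^*$, and satisfies*

$$\|u_{n+1}-u^*\|\le C\|u_n-u^*\|^\theta,\qquad n\ge0. \tag{6}$$

*One may take $\theta=\theta^*$ in (a) if $p>0$, in (b) if $p\ne1/2$, and in (c) if $p>\max\{1/2,\,1-2/k\}$.*

*The order $\theta^*$ is optimal. For all $d\ge2$, $0\le p\le1$ and $k\ge2$, each of the three classes contains a problem with $f=0$ having Newton sequences that start arbitrarily near $u^*$ and satisfy*

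$$\|u_n-u^*\|_\infty\ge\exp(-C(\theta^*)^n),\qquad n\ge0. \tag{7}$$

*The same holds for class (b) when $d=1$.*

For $d\ge2$, class (a) contains every solution whose critical points are nondegenerate. Condition (b) holds whenever $g(u^*)+f\ne0$ on $Z$.

The proof uses two lemmas. Write $u=u^*$ and define on $\overline\Omega$

$$\rho_0(z)=\max\{t\in[0,1]:t|D^2u(z)|\le|\nabla u(z)|\},$$

$$\rho(x)=\inf_{z\in\overline\Omega}\big(|x-z|+\rho_0(z)\big),\qquad \delta=\rho|\nabla u|.$$

Roughly, $u$ is close to a linear function within distance $\rho(x)$ of $x$, and varies there by $\delta(x)$. The function $\rho$ is $1$-Lipschitz and $\rho\le\rho_0\le1$. Also $|\nabla u(x)|\le C(|x-z|+\rho_0(z))$ for all $x,z$. Hence

$$\rho|D^2u|\le|\nabla u|,\qquad |\nabla\delta|\le2|\nabla u|,\qquad \delta\ge c|\nabla u|^2. \tag{8}$$

Both lemmas concern the following property, where $\gamma>0$ and $0<\sigma\le1$:

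$$\big|\{y\in\Omega(x,r):\delta(y)\le t\}\big|\le Ct^\gamma r^{d-2+\sigma}\qquad\forall x\in\overline\Omega,\ 0<r\le1,\ t>0. \tag{9}$$

It implies that $Z$ has measure zero.

**Lemma 1.** *Let (5) and (9) hold with $p+\gamma\ne1$, and put $\theta=\min\{2,1+p+\gamma\}$. Let $e\in H^1_0(\Omega)$ with $\|e\|\le1$, and put*

$$R=R(e)=g(u+e)-g(u)-g'(u+e)e.$$

*Then the solution $w\in H^1_0(\Omega)$ of $-\Delta w=R$ satisfies $\|w\|\le C\|e\|^\theta$.*

**Proof.** Let $\varepsilon=\|e\|>0$. We use the chain rule $\nabla g(v)=g'(v)\nabla v$ for bounded $H^1$ functions $v$. It holds for every choice of $g'$, because $\nabla v=0$ almost everywhere on the preimage of a null set (see [12]).

For a locally Lipschitz function $a$ put

$$Q=\int_0^e s\,\big(a-g'(u+s)\big)\,ds=\int_u^{u+e}g(s)\,ds-g(u+e)e+\tfrac12ae^2.$$

Differentiating the last expression gives the basic identity

$$R\,\nabla u=\nabla Q+\big(g'(u+e)-a\big)e\,\nabla e-\tfrac12e^2\nabla a. \tag{10}$$

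The right side is of second order in $e$, although $g$ has been differentiated only once.

If $\delta(x)$ is small, then $x$ is near $Z$ by (8). So (5) and the local boundedness of $g'$ show that the oscillation of $g'$ on $[u-\delta-\varepsilon,\,u+\delta+\varepsilon]$ is at most $C(\delta+\varepsilon)^p$ at every point of $\overline\Omega$. On $\{\delta>0\}$ choose

$$a=\frac{g(u+\delta)-g(u)}{\delta}.$$

Then $\delta\nabla a=(g'(u+\delta)-g'(u))\nabla u+(g'(u+\delta)-a)\nabla\delta$. Therefore, on $\{\delta\ge\varepsilon\}$,

$$|g'(u+e)-a|\le C\delta^p,\qquad |Q|\le C\varepsilon^2\delta^p,\qquad |\nabla a|\le C\delta^{p-1}|\nabla u|.$$

On $\{\delta\le2\varepsilon\}$ we have $|R|\le C\varepsilon^{1+p}$.

Let $\chi=\min\{1,(\delta/\varepsilon-1)_+\}$ and $X=\chi\nabla u/|\nabla u|^2$, with $X=0$ where $\delta\le\varepsilon$. By (8), $|X|\le\rho/\delta$ and $|\operatorname{div}X|\le C/\delta$. The scalar product of (10) with $X$ gives $R=\operatorname{div}\Phi+\Psi$, where $\Phi=QX$ and

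$$\Psi=(1-\chi)R-Q\operatorname{div}X+\big(g'(u+e)-a\big)e\,X\cdot\nabla e-\tfrac12e^2X\cdot\nabla a.$$

With $W=\varepsilon^2(\delta+\varepsilon)^{p-1}$, the preceding bounds yield

$$|\Phi|\le C\rho W,\qquad |\Psi|\le CW+C\varepsilon^{-1}\rho W|\nabla e|. \tag{11}$$

We claim that

$$\int_{\Omega(x,r)}W\le C\varepsilon^\theta r^{d-2+\sigma},\qquad \rho^2W\le C\varepsilon^\theta. \tag{12}$$

The first inequality is clear if $p=1$. If $p<1$, write $(\delta+\varepsilon)^{p-1}=(1-p)\int_\delta^\infty(t+\varepsilon)^{p-2}dt$. By (9) the integral in (12) is at most

$$C\varepsilon^2r^{d-2+\sigma}\int_0^\infty(t+\varepsilon)^{p-2}\min\{t,1\}^\gamma\,dt.$$

The last integral is $O(\varepsilon^{p+\gamma-1})$ if $p+\gamma<1$ and $O(1)$ if $p+\gamma>1$, as required.

For the second inequality let $\rho(x)>0$. Each point of $\Omega(x,c\rho(x))$ can be joined to $x$ in $\overline\Omega$ by a path of length at most $\rho(x)/2$. On this path $|D^2u|\le2|\nabla u|/\rho(x)$. Gronwall's inequality gives $\delta\le C\delta(x)$, and hence $W\ge cW(x)$, on $\Omega(x,c\rho(x))$. Now apply the first inequality to this set, whose measure is at least $c\rho(x)^d$.

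From (11), (12), the Cauchy–Schwarz inequality and the definition of $\|e\|$, we obtain

$$\int_{\Omega(x,r)}|\Phi|^2\le C\varepsilon^{2\theta}r^{d-2+\sigma},\qquad \int_{\Omega(x,r)}|\Psi|\le C\varepsilon^\theta r^{d-2+\sigma/2}. \tag{13}$$

By covering, these bounds extend to any bounded range of $r$.

The Green function of $-\Delta$ in $\Omega$ satisfies the classical bound $|\nabla_yG(x,y)|\le C|x-y|^{1-d}$. Also $0\le G(x,y)\le C|x-y|^{2-d-\sigma/4}$ if $d\ge2$, and $G$ is bounded if $d=1$. Summing (13) over dyadic shells around $x$, we find

$$\|w\|_\infty\le\sup_x\int_\Omega\big(G(x,y)|\Psi(y)|+|\nabla_yG(x,y)||\Phi(y)|\big)\,dy\le C\varepsilon^\theta.$$

Finally, test the equation for $w$ with $\zeta^2w$, where $\zeta$ is a standard cutoff between $O(x,r)$ and $O(x,2r)$. This gives

$$\int_{\Omega(x,r)}|\nabla w|^2\le Cr^{d-2}\|w\|_\infty^2+C\int_{\Omega(x,2r)}\big(|\Phi|^2+\|w\|_\infty|\Psi|\big)\le C\varepsilon^{2\theta}r^{d-2}.\qquad\square$$

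**Lemma 2.** *Property (9) holds, with a suitable $\sigma$, for $0<\gamma<1$ in case (a) and for $0<\gamma\le1/2$ in case (b). In case (c) the integer $k$ exists, and (9) holds for $0<\gamma<\min\{1/2,2/k\}$.*

**Proof.** Let $m=2$ in case (a) and $m=1$ in case (b), and extend $u$ to a $C^2$ function on $\mathbb R^d$. Near each point of $Z$, some $m$ components of $\nabla u$ and $d-m$ of the coordinates form a $C^1$ coordinate system. By compactness,

$$\big|\{y\in\Omega(x,r):|\nabla u(y)|\le s\}\big|\le C\min\{s,r\}^mr^{d-m}\le Cs^{2\gamma}r^{d-2\gamma}.$$

Since $\delta\ge c|\nabla u|^2$ and $\gamma<1$, this proves (9).

Case (c) takes four steps. The scheme of doubling, blow-up and covering comes from the theory of critical sets of linear elliptic equations [13,14]. Here we must also allow nonharmonic blow-ups, because $Z$ may contain hypersurfaces.

*Step 1. At no point $x_0$ does $M(x_0,r)$ vanish to infinite order.* Otherwise $\nabla u(x_0)=0$ and $D^2u(x_0)=0$, so $g(u(x_0))=0$. Then $v=u-u(x_0)$ satisfies $|\Delta v|\le C|v|$ in $\Omega$ and vanishes to infinite order at $x_0$.

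We use the strong unique continuation theorem [15]: if $A$ is symmetric, uniformly elliptic and Lipschitz, an $H^2_{\rm loc}$ solution of $|\operatorname{div}(A\nabla v)|\le C|v|$ in a connected open set that vanishes to infinite order at a point is zero. If $x_0\in\Omega$, it gives $v=0$. If $x_0\in\partial\Omega$, then $\varphi=0$, and odd reflection of $v$ in boundary normal coordinates produces such an inequality near $x_0$. So $v=0$ near $x_0$, and then in $\Omega$. This is impossible, since $u$ is not constant. In particular $M(x,r)>0$ for all $x,r$.

*Step 2. Blow-up.* Let $x_j\in\overline\Omega$, $\operatorname{dist}(x_j,Z)\to0$ and $r_j\to0$. Put

$$M_j=M(x_j,r_j),\qquad \Omega_j=\frac{\Omega-x_j}{r_j},\qquad v_j(y)=\frac{u(x_j+r_jy)-u(x_j)}{r_jM_j}.$$

Suppose $|\nabla v_j|\le A_0$ on $\Omega_j\cap O_\ell$, where $\ell\ge1$ is fixed. The equation gives $|\nabla\Delta v_j|\le CA_0r_j^2$ there. For large $j$ this set contains a ball of radius $1/4$, on which the mean of $\Delta v_j$ is at most $4dA_0$ in modulus by the divergence theorem. Moreover, for large $j$ the set $\partial\Omega_j\cap O_\ell$ is empty or $v_j$ is constant on it.

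By the interior and boundary Schauder estimates [16], the restrictions of $v_j$ to $\Omega_j\cap O_{\ell/2}$ have extensions that are bounded in $C^{2,1/2}(\overline O_{\ell/2})$. Pass to a subsequence. Then $\Omega_j$ tends to a set $\Pi$, which is $\mathbb R^d$ or a half-space with $0\in\overline\Pi$, and the extensions converge in $C^2$. On $\overline\Pi\cap O_{\ell/2}$ the limit $v$ satisfies $\Delta v=b$ for a constant $|b|\le4dA_0$, and $v$ is constant on $\partial\Pi$.

If $\partial\Pi$ meets $O_{\ell/2}$, subtract this constant and $\frac b2\operatorname{dist}(\cdot,\partial\Pi)^2$ from $v$, reflect oddly, and add them back. In all cases we obtain a continuation of $v$ with

$$\Delta v=b,\qquad |\nabla v|\le C(d,\ell)A_0\qquad\text{in }O_{\ell/2}. \tag{14}$$

*Step 3. Doubling.* Let $\nu\ge0$ be an integer and $\nu<\kappa<\nu+1$. We claim that there are $\lambda\in(0,1/4)$ and $r_0>0$ such that, if $\operatorname{dist}(x,Z)\le r_0$ and $r\le r_0$, then

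$$M(x,\lambda r)\ge\lambda^\kappa M(x,r)\quad\Longrightarrow\quad M(x,\lambda^2r)\ge\lambda^\kappa M(x,\lambda r). \tag{15}$$

Suppose that for a given $\lambda$ no $r_0$ works. Step 2 with $\ell=A_0=1$ gives a function $v$ for which $N(t)=\sup_{\Pi\cap O_t}|\nabla v|$ satisfies

$$N(\lambda)\ge\lambda^\kappa,\qquad N(\lambda^2)\le\lambda^\kappa N(\lambda).$$

By (14), $\nabla v$ is harmonic and bounded. Its Taylor polynomial $T$ of degree $\nu$ therefore satisfies $|\nabla v-T|\le C|y|^{\nu+1}$ in $O_{1/4}$. For small $\lambda$ this gives $\sup_{O_\lambda}|T|\ge N(\lambda)/2$. Since $\Pi\cap O_{\lambda^2}$ contains a half-ball of radius $\lambda^2$ centered at $0$, equivalence of norms on polynomials yields

$$N(\lambda^2)\ge c\lambda^\nu N(\lambda)-C\lambda^{2\nu+2}\ge\lambda^\nu N(\lambda)\big(c-C\lambda^{\nu+2-\kappa}\big).$$

The constants depend only on $d$ and $\nu$. For small $\lambda$ the right side exceeds $\lambda^\kappa N(\lambda)$. This proves (15).

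Now let $x_0\in Z$ and suppose $M(x_0,r)\ne O(r^\kappa)$. Then $M(x_0,\lambda r)>\lambda^\kappa M(x_0,r)$ for some $r\le r_0$. With $r$ slightly decreased, the same inequality holds for all $x$ near $x_0$. Iterating (15), we obtain for these $x$

$$M(x,s)\ge c\,(s/t)^\kappa M(x,t),\qquad 0<s\le t\le1. \tag{16}$$

Near points outside $Z$, (16) is trivial. By Step 1, every point thus has a neighborhood in which (16) holds for some $\kappa$. By compactness, the orders of the critical points are bounded by some $k\ge2$.

For any such $k$ and any $\kappa\in(k-1,k)$, the same argument gives (16) uniformly on $\overline\Omega$. In particular $M(x,r)\ge cr^\kappa$. Since $k\gamma<2$, we can fix $\kappa$ so that

$$\alpha:=d-(1+\kappa)\gamma>d-2.$$

*Step 4. Integrability of $\delta^{-\gamma}$.* For $\tau>0$ put

$$J_\tau(x,r)=r^{-d}\big(rM(x,r)\big)^\gamma\int_{\Omega(x,r)}(\delta+\tau)^{-\gamma}.$$

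We show that, for some $r_1>0$, this is bounded uniformly in $x$, $\tau$ and $r\le r_1$. If not, there are $\tau_j$ with

$$j\le S_j:=\sup_{x\in\overline\Omega,\ r\le1/j}J_{\tau_j}(x,r)<\infty.$$

Choose $x_j$ and $r_j\le1/j$ with $J_j:=J_{\tau_j}(x_j,r_j)\ge S_j/2$. By (8), $\operatorname{dist}(x_j,Z)\to0$. By (16), Step 2 applies with $\ell=8$. The limit $v$ is not constant, because $\sup_{\Pi\cap O_1}|\nabla v|=1$.

For $y\in\Omega_j\cap O_1$ and $z\in\overline\Omega_j$ we have

$$r_j|\nabla v_j(y)|\le C\big(r_j|y-z|+\rho_0(x_j+r_jz)\big).$$

Indeed, this is trivial if $|y-z|\ge1$ or $\rho_0(x_j+r_jz)=1$, and otherwise it follows from the $C^2$ bound for $v_j$. Hence $\delta(x_j+r_jy)\ge cr_jM_j|\nabla v_j(y)|^2$. So a subset $E$ of $\Omega_j\cap O_1$ contributes at most $C\int_E|\nabla v_j|^{-2\gamma}$ to $J_j$.

Suppose $b\ne0$. Cover $\overline\Pi\cap\overline O_1$ by finitely many open cubes, on each of which one fixed second derivative of the extended $v_j$ stays away from zero for large $j$. These cubes cover $\Omega_j\cap O_1$ for large $j$. Integration along coordinate lines gives

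$$\big|\{y\in\Omega_j\cap O_1:|\nabla v_j(y)|\le s\}\big|\le Cs.$$

Since $2\gamma<1$, the numbers $J_j$ are bounded, a contradiction.

Suppose $b=0$. The critical set of a nonconstant harmonic function has Hausdorff dimension at most $d-2$ (see [13,14]), and it is empty if $d=1$. So the critical points of $v$ in $\overline O_1$ can be covered by finitely many open balls of radii $t_i\le1/2$, with $\sum t_i^\alpha$ as small as we wish. On the rest of $\Omega_j\cap O_1$, $|\nabla v_j|$ stays away from zero for large $j$, so that part contributes a bounded amount to $J_j$.

In the original variables, the part lying in the $i$th ball is contained in $\Omega(z,2t_ir_j)$ for some $z\in\Omega(x_j,r_j)$. By (16),

$$M(z,2t_ir_j)\ge ct_i^\kappa M(z,2r_j)\ge ct_i^\kappa M_j.$$

By the definition of $S_j$, this part contributes at most

$$S_j(2t_i)^{d-\gamma}\Big(\frac{M_j}{M(z,2t_ir_j)}\Big)^\gamma\le C_0S_jt_i^\alpha,$$

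where $C_0$ does not depend on the cover. Choose the cover with $C_0\sum t_i^\alpha\le1/4$. Then $S_j/2\le C+S_j/4$, again a contradiction.

Letting $\tau\to0$ and using $M(x,r)\ge cr^\kappa$, we obtain $\int_{\Omega(x,r)}\delta^{-\gamma}\le Cr^\alpha$ for $r\le r_1$, and by covering for $r\le1$. Chebyshev's inequality gives (9). $\square$

**Proof of Theorem 1.** Fix $q=d+1$. We first show that

$$\|z\|_{W^{2,q}}\le C\|\Delta z+g'(u+e)z\|_{L^q}\qquad\forall z\in W^{2,q}\cap W_0^{1,q}, \tag{17}$$

provided $\|e\|$ is small. Otherwise there are $\|e_j\|\to0$ and $\|z_j\|_{W^{2,q}}=1$ with $\Delta z_j+V_jz_j\to0$ in $L^q$, where $V_j=g'(u+e_j)$. Along a subsequence, $V_j\to V$ weakly$^*$ in $L^\infty$, and $z_j\to z$ uniformly and weakly in $W^{2,q}$. In the sense of distributions,

$$V_j\nabla u=\nabla g(u+e_j)-V_j\nabla e_j\longrightarrow\nabla g(u)=g'(u)\nabla u.$$

Since $Z$ has measure zero by Lemma 2, $V=g'(u)$ almost everywhere. As $u$ is simple, $z=0$. Then $\Delta z_j\to0$ in $L^q$, contrary to $\|z_j\|_{W^{2,q}}=1$. This proves (17). By the Fredholm alternative, $-\Delta-g'(u+e)$ is invertible.

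The errors $e_n=u_n-u$ satisfy

$$-\Delta e_{n+1}-g'(u_n)e_{n+1}=R(e_n). \tag{18}$$

Let $w$ be the function of Lemma 1 for $e=e_n$. Then $z=e_{n+1}-w$ solves $-\Delta z-g'(u_n)z=g'(u_n)w$. By (17), $\|z\|\le C\|z\|_{C^1}\le C\|w\|_\infty$. Therefore

$$\|e_{n+1}\|\le C\|e_n\|^{\min\{2,\,1+p+\gamma\}}$$

for every $\gamma\ne1-p$ allowed by Lemma 2. For small $\varepsilon_0$, induction gives convergence and all the stated cases of (6).

It remains to prove optimality. In the examples below, $f=0$, $g$ is concave and nonincreasing, and $g'$ is its left derivative. Then $u$ is simple, and

$$R(e)=\int_0^e\big(g'(u+s)-g'(u+e)\big)\,ds$$

is nonnegative and nondecreasing in $e\ge0$. Take $e_0$ smooth, small and positive in $\Omega$. By (18) and the maximum principle, $e_n\ge0$ and

$$e_{n+1}(x)\ge\int_\Omega G_\Lambda(x,y)R(e_n)(y)\,dy. \tag{19}$$

Here $\Lambda$ bounds $|g'(u_n)|$, and $G_\Lambda$ is the Green function of $-\Delta+\Lambda$. On compact subsets of $\Omega$ we have $G_\Lambda\ge c$, and $G_\Lambda\ge c|x-y|^{2-d}$ if $d\ge3$.

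The first two examples use $g(t)=\beta-\mu(t-t_0)_+^{1+p}$ with $\mu>0$, which satisfies (5). For $m>0$, integration over $0<s<t_0-u$ shows that

$$R(e)\ge\tfrac18\mu m^{1+p}\qquad\text{if }e\ge m\text{ and }t_0-\tfrac m2\le u\le t_0-\tfrac m4. \tag{20}$$

*The exponent $p+3/2$.* Let $\Omega=\{1<|x|<2\}$, or $\Omega=(1,2)$ if $d=1$. Let $-\Delta u=1$ with $\varphi=0$, and take $\beta=\mu=1$ and $t_0=\max u$. Then $u$ solves (2). It is radial and has a single critical radius, at which $u_{rr}=-1$. So (b) and (c) hold, the latter with any $k\ge2$.

For small $m$, the set $\{t_0-m/2\le u\le t_0-m/4\}$ has measure at least $c\sqrt m$ and lies in a fixed compact set $\Omega_0\subset\Omega$. By (19) and (20), $e_n\ge m$ on $\Omega_0$ implies $e_{n+1}\ge cm^{p+3/2}$ on $\Omega_0$.

*The exponent $1+p+2/k$.* Let $d\ge2$, and let $P$ be a homogeneous harmonic polynomial of degree $k$ whose only critical point is $0$. A zonal harmonic has this property, since Gegenbauer and Chebyshev polynomials have simple zeros, all in $(-1,1)$. We perturb $P$ by the classical device of subtracting a Taylor polynomial from the Newtonian potential (cf. [17]).

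Let $Y$ be the space of continuous functions on $\overline O_1$ with $\|\psi\|_Y=\sup|\psi(x)|/|x|^k<\infty$. Let $\Gamma$ be the fundamental solution of $\Delta$, and let $\Gamma_k(\cdot,y)$ be the Taylor polynomial of degree $k$ of $\Gamma(\cdot-y)$ at $0$. Put

$$\mathcal N\psi(x)=\int_{O_1}\big(\Gamma(x-y)-\Gamma_k(x,y)\big)\psi(y)\,dy.$$

Then $\Delta\mathcal N\psi=\psi$ and $|\mathcal N\psi(x)|\le C\|\psi\|_Y|x|^{k+1}$. Indeed, for $|y|\ge2|x|$ the kernel is $O(|x|^{k+1}|y|^{1-d-k})$, while the region $|y|<2|x|$ contributes $O(\|\psi\|_Y|x|^{k+2}\log(2/|x|))$.

For small $\mu$, the map $v\mapsto P+\mu\mathcal N(v_+^{1+p})$ is therefore a contraction of the ball $\|v-P\|_Y\le1$. Its fixed point $u$ solves $-\Delta u=g(u)$ with $\beta=t_0=0$. By interior estimates, $u\in C^2(O_1)$ and

$$u=P+O(|x|^{k+1}),\qquad \nabla u=\nabla P+O(|x|^k).$$

Take for $\Omega$ a small ball centered at $0$, and $\varphi=u|_{\partial\Omega}$. Then $Z=\{0\}$, and (c) holds with the given $k$.

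Choose $\xi$ with $P(\xi)=-3/8$, and let $D_m$ be the ball centered at $0$ with radius $2|\xi|m^{1/k}$. For small $m$, we have $-m/2\le u\le-m/4$ on $O(m^{1/k}\xi,cm^{1/k})\subset D_m$. By (19) and (20), $e_n\ge m$ on $D_m$ implies

$$e_{n+1}\ge m':=cm^{1+p}m^{d/k}m^{(2-d)/k}=cm^{1+p+2/k}\qquad\text{on }D_m\supset D_{m'}.$$

*The exponent $2$.* Let $\Omega=O_1$, $\varphi=0$ and $g(t)=1-t_+^2$. The unique solution is radial, and $0<u<1$ in $\Omega$ by the maximum principle. Hence $\Delta u<0$, $Z=\{0\}$, and $D^2u(0)$ is a negative multiple of the identity. So (b) and (c) hold, and (a) holds if $d\ge2$. Here $R(e)=e^2$ for $e\ge0$. By (19), $e_n\ge m$ on $O_{1/2}$ implies $e_{n+1}\ge cm^2$ there.

In each class choose the example whose exponent equals $\theta^*$. We obtain $\|e_n\|_\infty\ge m_n$ with $m_0>0$ and $m_{n+1}=cm_n^{\theta^*}$, which gives (7). $\square$

Constant solutions must be excluded in (c). For $g(t)=-t_+^{1+p}$ with $0<p<1$ and $u^*=0$, we have $R(e)=pe^{1+p}$ for $e\ge0$, and (19) shows that the order is only $1+p$.

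**Corollary 1.** *Let $g$ be any locally Lipschitz function, let $f=\varphi=0$, and let $u^*\in C^2(\overline\Omega)$ be a nonzero simple solution.*

*(i) Newton's method converges locally, and (6) holds for some $\theta>1$. If (5) holds with $p<1$, then (6) holds for some $\theta>1+p$.*

*(ii) If $d=1$, or if $g(u^*)\ne0$ on $Z$, then (6) holds with $\theta=3/2$.*

*(iii) If $d\ge2$, $\Omega$ is a ball, $g(0)\ge0$ and $u^*>0$ in $\Omega$, then (6) holds for every $1<\theta<2$. It holds with $\theta=2$ if $g'$ is Hölder continuous near the single value $\max u^*$.*

**Proof.** Part (i) is case (c). If $d=1$, uniqueness for the initial value problem shows that $g(u^*)\ne0$ on $Z$. So (ii) follows from case (b).

In (iii), the theorem of Gidas, Ni and Nirenberg [18] says that $u^*$ is radial, with $u_r^*<0$ at interior points other than the center. Hopf's lemma gives $u^*_r<0$ on the boundary. The strong maximum principle, applied to $\max u^*-u^*$, gives $g(\max u^*)\ne0$. Thus the center is the only critical point, and the Hessian there is a nonzero multiple of the identity. Case (a) applies. $\square$

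## 3. Semilocal convergence and applications

Identity (10) can also be applied to two consecutive iterates, so that the solution need not be known. We do this for

$$u''+g(u)=0,\qquad u(0)=u(1)=0, \tag{21}$$

and for its Galerkin discretization.

Let $V$ be either $H^1_0(0,1)$, in which case we put $h=0$, or its subspace of piecewise linear functions on a partition with largest step $h$. Give $V$ the norm $|v|_1=\|v'\|_{L^2}$, so that $\|v\|_\infty\le|v|_1/2$. Define $F(v),\,F'(v)z\in V^*$ by

$$\langle F(v),\psi\rangle=\int_0^1\big(v'\psi'-g(v)\psi\big),\qquad \langle F'(v)z,\psi\rangle=\int_0^1\big(z'\psi'-g'(v)z\psi\big).$$

**Theorem 2.** *Let the functions in $D\subset V$ take values in an interval on which $g\ge\mu>0$, $|g'|\le L$, and $g'$ has oscillation at most $K$. Let $u_0\in D$ and*

$$\|F'(v)^{-1}\|\le B\quad\forall v\in D,\qquad |F'(u_0)^{-1}F(u_0)|_1\le\eta,$$

$$L\eta\le\mu,\qquad H=BK\big(\sqrt{\eta/\mu}+h/4\big)<1.$$

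*If $D$ contains the closed ball with center $u_1$ and radius $H\eta/(1-H)$, then the sequence (1) converges to a zero $u^*$ of $F$, and $s_n=|u_{n+1}-u_n|_1$ satisfies*

$$s_{n+1}\le BK\big(\sqrt{s_n/\mu}+h/4\big)s_n. \tag{22}$$

*In particular, for $h=0$,*

$$|u^*-u_n|_1\le\eta\sum_{i=n}^\infty H^{2((3/2)^i-1)}. \tag{23}$$

**Proof.** Assume that $u_n,u_{n+1}\in D$ and $0<s=s_n\le\eta$. Put $u=u_{n+1}$ and $e=u_n-u_{n+1}$, and define $R$ as in Lemma 1. For $\psi\in V$,

$$\int_0^1u'\psi'=\int_0^1\big(g(u_n)-g'(u_n)e\big)\psi,\qquad \langle F(u),\psi\rangle=\int_0^1R\psi.$$

We have $g(u_n)-g'(u_n)e\ge\mu/2$. If $h=0$, it follows that $u''\le-\mu/2$. If $h>0$, testing with hat functions shows that the slopes of $u$ on consecutive elements decrease by at least $\mu/2$ times the distance between their midpoints. In both cases $u'$ is nonincreasing and $|\{|u'|\le t\}|\le4t/\mu+h$. Hence, for $\tau>0$,

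$$\int_0^1\frac{\tau^2}{u'^2+\tau^2}\le\frac{2\pi\tau}{\mu}+h.$$

The function $X=u'/(u'^2+\tau^2)$ satisfies $|X|\le1/(2\tau)$ and has total variation at most $2/\tau$.

In (10) take a constant $a$ with $|g'-a|\le K/2$ on the given interval. Then $|R|\le Ks/2$, $|Q|\le Ks^2/16$ and

$$R=\frac{\tau^2R}{u'^2+\tau^2}+XQ'+X\big(g'(u+e)-a\big)ee'.$$

Let $|\psi|_1=1$. Then $X\psi$ has total variation at most $3/(2\tau)$. Integrating the middle term by parts, we get

$$\Big|\int_0^1R\psi\Big|\le\frac{Ks}{4}\Big(\frac{2\pi\tau}{\mu}+h\Big)+\frac{3Ks^2}{32\tau}+\frac{Ks^2}{16\tau}.$$

Choose $\tau=\sqrt{\mu s}/3$. Since $\pi/6+15/32<1$,

$$\|F(u_{n+1})\|_{V^*}\le K\big(\sqrt{s/\mu}+h/4\big)s.$$

This gives (22), and hence $s_{n+1}\le Hs_n$. By induction $u_1,u_2,\dots$ stay in the stated ball and form a Cauchy sequence, and $F(u_n)\to0$. The limit is a zero of the continuous map $F$. For $h=0$ we have $s_{n+1}/\eta\le H(s_n/\eta)^{3/2}$, which gives (23). $\square$

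Estimate (23) has the form that Theorem 1 of [5] gives under (4) with $p=1/2$, but here $g'$ is only bounded. Under the corresponding hypothesis $p=0$, Theorem 2 of [5] gives a linear rate, and its constant $H$ does not contain $\eta$. For the discretized problem, (22) shows that the order $3/2$ persists, with a constant depending only on $B$, $K$ and $\mu$, as long as $s_n\ge\mu h^2$.

We now return to the test problem, written so as to allow both signs:

$$u''+|u|^pu=0,\qquad u(0)=u(1)=0,\qquad 0<p<1. \tag{24}$$

Every nonzero solution $u^*$ is simple. Indeed, $z(t)=t(u^*)'(t)+(2/p)u^*(t)$ solves the linearized equation, and

$$z(0)=0,\qquad z(1)=(u^*)'(1)\ne0.$$

Any solution of the linearized equation that vanishes at $0$ is a multiple of $z$, so only the zero solution vanishes at both ends. The critical values of $u^*$ are nonzero, and $g(t)=|t|^pt$ is smooth near them. Thus (5) holds with exponent $1$, and Theorem 1(b) gives (6) with $\theta=2$. Newton's method therefore converges locally and quadratically to every nonzero solution of (24), whether or not it changes sign. Hypothesis (4) with exponent $p$ gives only $1+p$.

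As a second application, let $A\subset\mathbb R$ be any Borel set and consider

$$-\Delta u=1-\int_0^u\mathbf 1_A(t)\,dt\ \text{ in }O_1,\qquad u=0\ \text{ on }\partial O_1,$$

with $g'=-\mathbf 1_A$. Since $g$ is nonincreasing and $g(0)=1$, the solution is unique, positive and simple. By Corollary 1, Newton's method has local order at least $3/2$ if $d=1$ and at least $2$ if $d\ge2$. If both $A$ and its complement meet every interval in positive measure, then $g'$ is nowhere continuous and $g$ is nowhere semismooth. So $g$ satisfies neither of the two kinds of hypotheses recalled in Section 1.
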